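# Reinforcement Learning with Model Ensembles Is Asymptotically Exactly as Hard as Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with an ensemble of simulators can model its environment as a state-dependent mixture of them, with weights that are affine in $m$ unknown parameters. Known regret bounds for this model match those of linear bandits up to logarithmic factors, provided nothing else is known about the parameters or the features. We prove that the two problems are equivalent to leading order, with constant one, for *every* parameter set and *every* feature set. With adversarial initial states, any regret guarantee attainable at horizon one is attainable at every horizon, up to a lower-order term. This includes guarantees that vary with the true parameter, such as model selection trade-offs, and it extends to nonlinear mixing rules such as softmax gates. We then determine the minimax regret of linear mixture MDPs over $T$ episodes. It is $(\tfrac12+o(1))\,m\sqrt{T\log T}$ for every horizon $H=T^{o(1)}$.

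## 1 INTRODUCTION

Simulators reduce the real experience that reinforcement learning (RL) needs, but a single simulator is rarely accurate everywhere. Modi, Jiang, Tewari and Singh (2020) proposed to mix several of them, using weights that depend linearly on state-action features. They showed that a near-optimal policy can then be learned at a cost independent of the numbers of states and actions. Their model is one origin of what is now called the linear mixture MDP.

With one step per episode, this model is a contextual bandit. With many steps, the agent must also learn how to reach informative states, and its errors propagate along the trajectory. *How much does this add to the cost of learning?* Jiang and Agarwal (2018) raised this question for RL with normalized rewards.

Existing answers treat one model class at a time. One designs an RL algorithm for the class and compares its regret with a bandit lower bound. This approach loses logarithmic factors, and it must be repeated whenever more is known, for example that the weights are sparse, have low rank, or are constant on the cells of a partition. Bounds for general classes cover these cases, but can be loose by a polynomial factor.

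We instead compare the two problems directly, without knowing the optimal regret of either. Suppose that some bandit algorithm has regret $\Gamma(\theta)$ over $n\gg H^2T$ rounds when the true parameter is $\theta$. Our main theorem gives an RL algorithm whose regret over $T$ episodes of horizon $H$ is
$$(1+o(1))\sqrt{T/n}\;\Gamma(\theta)+\mathrm{poly}(m,\log n)\,T^{4/9}.$$
So a bandit rate $c\sqrt n$ becomes the RL rate $c\sqrt T$, with the same $c$. We also solve the unrestricted bandit problem exactly. For a convex combination of $K$ simulators, the two results give minimax regret $(1+o(1))\frac{K-1}{2}\sqrt{T\log T}$.

**Outline.** Section 2 defines the problem and Section 3 reviews earlier work. Section 4 presents the algorithm and the equivalence. Section 5 derives the exact regret, and Section 6 concludes. The equivalence is proved in Appendix A and extended to nonlinear mixing rules in Appendix B.

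## 2 SETTING AND NOTATION

We separate the unknown mixing rule from the known simulators.

**Definition 2.1 (Mixing scheme).** A *scheme* of dimension $m\ge1$ consists of:

- a bounded set $\Theta\subset\mathbb R^m$ whose closed convex hull $\mathcal C_0$ has nonempty interior;
- a nonempty set $\mathcal X$ of features;
- for each $x\in\mathcal X$, an affine map $\theta\mapsto w(\theta,x)\in\mathbb R^{K_x}$ whose values on $\Theta$ are probability vectors.

The interior condition can always be met by passing to the affine hull. The set $\Theta$ may be finite or nonconvex.

**Definition 2.2 (Ensemble).** An *ensemble* of horizon $H$ has a finite layered state space, finite action sets, a map $\phi$ from state-action pairs to $\mathcal X$, and base models $P^k(\cdot\mid s,a)$. Each base model is a finitely supported distribution on *outcomes* $o=(r,s')$. Rewards are nonnegative, and sum to at most one along any path whose steps are each possible under some base model. Each $\theta\in\mathcal C_0$ defines the MDP
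$$P_\theta(o\mid s,a)=\sum_k w_k(\theta,\phi(s,a))\,P^k(o\mid s,a).$$

A reward and a next state drawn independently from two mixtures can be represented by two consecutive steps.

**Example 2.3 (Linearly combined ensembles).** Modi et al. (2020) take $w(W,x)=Wx$, where $W$ is a column-stochastic $K\times d$ matrix and $x\in\Delta_{d-1}$. The case $d=1$ is a *global convex combination*. Restricting $x$ to the coordinate vectors gives a *partition* into $d$ cells. Any other restriction on $W$ or $x$ also gives a scheme.

**Example 2.4 (Linear mixture MDPs).** Let $\mathcal X$ index all affine maps from $\Theta$ to finite probability simplices. Using point masses as base models, we obtain every family of finite MDPs whose kernels are affine in $\theta\in\Theta$.

**Example 2.5 (Arbitrary finite classes).** Any $N$ maps from $\mathcal X$ to $\Delta_{K-1}$ form a scheme of dimension less than $N$. So does any class of such maps on a finite $\mathcal X$, with dimension less than $K|\mathcal X|$.

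**Goal.** The learner knows the scheme and the ensemble, but not the true parameter $\theta^*\in\Theta$. Before each of $T$ episodes, an adversary who knows $\theta^*$ and the past trajectories chooses the initial state. The *regret* is the expected sum, over episodes, of the optimal value of the initial state minus the return obtained.

A function $\Gamma:\Theta\to[0,\infty)$ is *$(H,T)$-achievable* if every ensemble of horizon $H$ has a learner whose regret is at most $\Gamma(\theta^*)$ for all $\theta^*$ and all adversaries. The *minimax regret* $R_H(T)$ is the least achievable constant.

For $H=1$ this is a contextual bandit. Each context offers arms with means $\langle v,w(\theta^*,x)\rangle$, where $x\in\mathcal X$ and $v\in[0,1]^{K_x}$. Episodes can be padded with idle steps, so
$$\text{every $(H,T)$-achievable function is $(1,T)$-achievable.}\tag{1}$$

**Further notation.** We write $J_\theta(\pi)$ for the value of policy $\pi$ from the current initial state, and $\pi_\theta$ for a deterministic optimal policy of $P_\theta$. For a vector in Euclidean space, $|\cdot|$ is its length. For a nonnegative measure, $|q|$ is its mass. Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

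## 3 RELATED WORK

**Linear mixture MDPs.** Ayoub et al. (2020) and Zhou, Gu and Szepesvári (2021) proved regret bounds for this model. Zhang, Yang, Ji and Du (2021) removed the polynomial dependence on $H$. Zhou and Gu (2022) obtained $\widetilde O(m\sqrt T+m^2)$, with a lower bound of $\Omega(m\sqrt T)$. For linear contextual bandits, the order $m\sqrt{T\log T}$ is known up to iterated logarithms (Li, Wang and Zhou, 2019; Li, Wang, Chen and Zhou, 2021). We determine the logarithmic factor and the constant for both problems.

**Horizon dependence.** Tabular RL is comparable to contextual bandits up to logarithmic factors (Wang, Du, Yang and Kakade, 2020; Zhang, Ji and Du, 2021; Zhou, Zhang, Fazel and Du, 2026). For general model classes, Huang et al. (2024) and Wang, Zhou, Lui and Sun (2024) give nearly horizon-free bounds in terms of an eluder dimension multiplied by an entropy. The decision-estimation coefficient (Foster et al., 2021) also supplies lower bounds, but these differ from its upper bounds by an entropy factor. We know of no earlier comparison between RL and bandits that is lossless for arbitrary parameter and feature sets.

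**Posterior sampling.** Our Bayesian algorithm is a variant of posterior sampling for RL (Osband, Russo and Van Roy, 2013). Goo and Hong (2026) analyze that algorithm for linear mixtures with arbitrary priors. Russo and Van Roy (2016) charge its bandit regret to a decrease in entropy. Bubeck et al. (2015) combine such arguments with minimax duality, and Lattimore and Szepesvári (2019) use other potentials. Our potential is the value of the bandit game itself. Its concavity follows from the splitting argument of Aumann and Maschler (1995). Our use of an adversary who makes all arms equally good is related to the balanced adversaries of Gravin, Peres and Sivan (2016).

**Local approximation.** Comparing experiments through Fisher information goes back to Le Cam. Adusumilli (2021) and Kuang and Wager (2024) develop related diffusion limits for bandits. Our version space follows the volumetric arguments of Jiang et al. (2017) and Modi et al. (2020).

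## 4 ALGORITHM AND MAIN RESULTS

By minimax duality, it suffices to control the Bayesian regret under every prior and adversary. The algorithm for this task works in epochs and maintains a convex version space $\mathcal C\subseteq\mathcal C_0$.

By John's theorem, there are affine coordinates in which $\mathcal C$ lies between the centered balls of radii $1/m$ and $1$. The origin serves as a reference model $P_0$. Each probability $P_\theta(o\mid s,a)$ is affine in $\theta$ and nonnegative on the smaller ball. Hence
$$P_\theta(o\mid s,a)=P_0(o\mid s,a)\big(1+\langle u(o\mid s,a),\theta\rangle\big),\qquad |u|\le m.\tag{2}$$

Write $u_h=u(o_h\mid s_h,a_h)$. Let $\mathbb E_h$ denote expectation over $o_h\sim P_0(\cdot\mid s_h,a_h)$, given the history up to that point. Then $\mathbb E_hu_h=0$. Define
$$b_h=\mathbb E_h|u_h|^2,\qquad Z_h=\Big|\sum_{j\le h}u_j\Big|^2+\sum_{j\le h}\big(|u_j|^2+b_j\big).$$
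Let $N$ be the first $h$ with $Z_h>\rho^2$, or $H$ if there is none. We call the steps $h\le N$ *active*. Whether a step is active is known before its outcome is drawn.

> **Algorithm 1: Localized posterior sampling**
>
> **Input:** the ensemble, a prior and adversary, and parameters $\rho,\beta$. Start with $\mathcal C=\mathcal C_0$, and repeat until $T$ episodes have been played.
>
> 1. Choose John coordinates for $\mathcal C$. Set $S=0$ and $F=0$.
> 2. While $\operatorname{tr}F<\beta$:
>    - Observe the initial state. Draw $\theta$ from the posterior conditioned on $\mathcal C$, and play $\pi_\theta$. If $\mathcal C$ has posterior mass zero, play any policy.
>    - For each active step, add $u_h$ to $S$ and $\mathbb E_h[u_hu_h^\top]$ to $F$.
> 3. Replace $\mathcal C$ by $\{\theta\in\mathcal C:|S-F\theta|\le\beta/(2m^3)\}$.
> 4. If $\operatorname{vol}\mathcal C<\frac12(2HT)^{-m}\operatorname{vol}\mathcal C_0$, give up and act arbitrarily from then on.

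A policy cannot simply be treated as a bandit arm. Its value is a polynomial of degree up to $H$ in $\theta$. Even the linear part is a sum over many features, and the bandit problem need not contain such an arm. The analysis instead has three steps.

First, let $\psi(p)$ be the worst remaining bandit regret when the posterior is $p$. Pulling an arm yields information, which lowers $\psi$ in expectation. The bandit adversary can subtract exactly this benefit from the arm's reward. This forces $\psi$ to be curved enough to pay for the prediction errors of a posterior sample.

Second, we charge each step of an episode to an arm, with weight proportional to the variance that the step contributes to the return. These variances sum to at most $1/4$, which is the variance of a fair coin. This is why neither $H$ nor a constant factor appears.

Third, the posterior moves during an episode, and its movement is correlated with the features visited later. The curvature of $\psi$ could therefore vanish exactly where it is needed. We prevent this by averaging $\psi$ over small random quadratic tilts of the posterior. The version space ensures that the tilts are small and that the remaining errors are summable.

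**Theorem 4.1 (From bandits to RL).** *There is a universal constant $C$ with the following property. Consider any scheme of dimension $m$, any $H,T\ge1$, any $\epsilon\in(0,1]$ and any integer $n\ge CH^2T/\epsilon^4$. If $\Gamma$ is $(1,n)$-achievable, then*
$$\theta\mapsto(1+\epsilon)\sqrt{T/n}\;\Gamma(\theta)+C\,m^{13}\log^6(2mn)\,T^{4/9}$$
*is $(H,T)$-achievable.*

The proof is in Appendix A. Together with (1), the theorem gives an equivalence.

**Corollary 4.2 (Equivalence).** *Fix a scheme, a horizon $H$ and a bounded function $c:\Theta\to[0,\infty)$. Let $\Lambda\ge1$ be slowly varying, for example a power of $\log T$. Then regret $(c(\theta)+o(1))\Lambda(T)\sqrt T$ is achievable at horizon $H$ if and only if it is achievable at horizon one.*

*Proof.* One direction is (1). For the other, take $n=\lceil CH^2T/\epsilon^4\rceil$. For fixed $\epsilon$ we have $\Lambda(n)/\Lambda(T)\to1$. Now let $\epsilon$ tend to zero slowly enough. ∎

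This applies to the model selection problem of Modi et al. (2020). Given candidate feature maps $\phi_i$, concatenate them and set $w=\sum_iW_i\phi_i$, where one block $W_i$ is column-stochastic and the others are zero. The achievable leading-order trade-offs between the candidates are then the same at every horizon.

**Corollary 4.3 (Finite classes).** *If $\Theta$ is finite, then $\lim_{T\to\infty}R_H(T)/\sqrt T$ exists and does not depend on $H$.*

*Proof.* The sequence $r(T)=R_1(T)/\sqrt T$ is bounded, since one can run Exp3 over the policies $\pi_\theta$ (Auer et al., 2002). Apply Theorem 4.1 with $H=1$ and $\epsilon=(C/T)^{1/4}$. It gives $r(T)\le r(n)+O(T^{-1/20})$ for $T^2\le n\le T^4$. Iterating along $T,T^2,T^4,\dots$ extends this to all $n\ge T^2$. Thus $\limsup r\le\liminf r$, and Corollary 4.2 finishes the proof. ∎

**Comparison to Zhou and Gu (2022).** Their algorithm uses variance-weighted regression, and its regret depends on the ambient dimension. Theorem 4.1 preserves whatever a bandit algorithm can gain from the structure of $\Theta$ and $\mathcal X$. Their lower-order term is much smaller than ours. Ours is below $\sqrt T$ once $T$ exceeds a fixed polynomial in $m$ and $\log H$, whose degree we have not optimized.

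**Computational characteristics.** Algorithm 1 needs one posterior sample and one ordinary planning call per episode, in addition to maintaining $\mathcal C$. The learner in Theorem 4.1 is obtained from it through the minimax theorem. We make no claim that this learner is computationally efficient.

## 5 EXACT REGRET OF LINEAR ENSEMBLES

Call a scheme *unrestricted* if $\Theta$ has nonempty interior and every affine function from $\Theta$ to $[0,1]$ is the mean of some arm. Global convex combinations are unrestricted, with $m=K-1$. So is Example 2.4 whenever $\Theta$ has nonempty interior.

**Theorem 5.1.** *Fix an unrestricted scheme of dimension $m$. As $T\to\infty$ with $H=T^{o(1)}$,*
$$R_H(T)=\big(\tfrac12+o(1)\big)\,m\sqrt{T\log T}.$$
*The upper bound holds for every scheme of dimension $m$.*

By Theorem 4.1, it is enough to study bandits. The upper bound combines the argument of Russo and Van Roy (2016) with the least-squares recursion of Lai and Wei (1982).

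**Proposition 5.2.** *For every scheme and every $\lambda>0$,*
$$R_1(n)^2\le mn\Big(1+\frac{m^2}{\lambda}\Big)\Big(\lambda+\frac m4\log\Big(1+\frac{mn}{\lambda}\Big)\Big).$$

*Proof.* Use John coordinates for $\mathcal C_0$. The mean of each arm is a known constant plus $\langle z,\theta\rangle$, with $|z|\le m$. By Lemma A.1, it suffices to bound the Bayesian regret of posterior sampling under a finitely supported prior.

In round $t$, let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance given the past and the context. Let $z_t$ belong to the best arm for the sample $\theta$. Since $\theta$ and $\theta^*$ are conditionally independent with the same law, the regret of the round is
$$\mathbb E\langle z_t,\theta-\bar\theta\rangle\le\big(m\,\mathbb E[z_t^\top\Sigma z_t]\big)^{1/2}.$$

Let $\nu_t$ be the reward noise, which has conditional mean zero and conditional variance at most $1/4$. Set
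$$V_t=\lambda I+\sum_{s\le t}z_sz_s^\top,\qquad e_t=V_t^{-1}\Big(\sum_{s\le t}z_s\nu_s-\lambda\theta^*\Big).$$
Then $e_t$ is the error of the ridge estimator. Put $d_t=\langle z_t,e_{t-1}\rangle$. The posterior mean minimizes squared error, so $\mathbb E[z_t^\top\Sigma z_t]\le\mathbb Ed_t^2$.

With $l_t=z_t^\top V_{t-1}^{-1}z_t\le m^2/\lambda$, the Sherman–Morrison formula gives
$$e_t^\top V_te_t=e_{t-1}^\top V_{t-1}e_{t-1}+\frac{2\nu_td_t+\nu_t^2l_t-d_t^2}{1+l_t}.$$
Take expectations and sum. Since
$$\sum_t\frac{l_t}{1+l_t}\le\log\det(V_n/\lambda)\le m\log(1+mn/\lambda),$$
we get $\sum_t\mathbb Ed_t^2\le(1+m^2/\lambda)\big(\lambda+\frac m4\log(1+mn/\lambda)\big)$. Cauchy–Schwarz over the rounds completes the proof. ∎

For the lower bound, the adversary charges a price for information and lowers it geometrically over time.

**Proposition 5.3.** *For an unrestricted scheme, $R_1(n)\ge(\frac12-o(1))\,m\sqrt{n\log n}$.*

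*Proof.* Scale $\Theta$ to have diameter at most one. Draw $\theta$ from a smooth density that is supported on a ball inside $\Theta$ and has finite total Fisher information $I_0$. Fix $\delta\in(0,1/8)$ and set
$$\alpha^2=\frac{(1-\delta)\log n}{n},\qquad\gamma_t=\frac{\sqrt n}{(1+\alpha^2)^t},\qquad r_t=\min\big\{\delta,\sqrt{\delta/\gamma_t}\big\}.$$
For $t\le n$ we have $\gamma_t\ge n^{\delta-1/2}$. Hence $\alpha/(\gamma_tr_t^2)\to0$ uniformly in $t$.

In round $t$, let $\bar\theta_t$ be the posterior mean. Offer the Bernoulli arms with means
$$\tfrac12+\langle z,\theta-\bar\theta_t\rangle-\gamma_t|z|^2,\qquad|z|\le r_t.$$
All these means lie within $2\delta$ of $1/2$. Restrict $z$ to a finite net that lowers the best mean by at most $1/n$. There are then finitely many histories, so this describes a finite ensemble and an adversary.

Let $e_t$ be the projection of $\theta-\bar\theta_t$ onto the centered ball of radius $2\gamma_tr_t$, and let $D_t=\mathbb E|e_t|^2$. The arm $z=e_t/(2\gamma_t)$ has mean at least $\frac12+|e_t|^2/(4\gamma_t)$. The learner's arm $z_t$ has expected reward $\frac12-\gamma_t\mathbb E|z_t|^2$. Thus
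$$\text{Regret}\ge\sum_t\frac{D_t}{4\gamma_t}+\sum_t\gamma_t\mathbb E|z_t|^2-1.\tag{3}$$

We now use a truncated van Trees inequality (see Gill and Levit, 1995). Consider the gradient in $\theta$ of the log joint density of $\theta$ and the history before round $t$. Its terms are orthogonal, so its mean squared length is at most
$$I_t=I_0+\frac4{1-16\delta^2}\sum_{s<t}\mathbb E|z_s|^2.$$
Integration by parts and Cauchy–Schwarz give $\mathbb E[\operatorname{div}_\theta e_t]\le\sqrt{D_tI_t}$. The divergence equals $m$ where the projection is inactive and is nonnegative elsewhere. By Markov's inequality,
$$m\le\sqrt{D_tI_t}+\frac{mD_t}{4\gamma_t^2r_t^2}.$$
Multiply by $\alpha/2$ and use the arithmetic-geometric mean inequality:
$$\frac{\alpha m}2\le(1+o(1))\frac{D_t}{4\gamma_t}+\frac{\alpha^2\gamma_tI_t}4.$$
Because $\alpha^2\sum_{t>s}\gamma_t\le\gamma_s$, summing over $t$ gives
$$\frac{\alpha mn}2\le(1+o(1))\sum_t\frac{D_t}{4\gamma_t}+\frac1{1-16\delta^2}\sum_t\gamma_t\mathbb E|z_t|^2+\frac{I_0\sqrt n}4.$$
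Compare this with (3) and let $\delta\to0$. ∎

*Proof of Theorem 5.1.* The lower bound follows from (1) and Proposition 5.3. For the upper bound, use Proposition 5.2 with $\lambda=\sqrt{\log n}$. Then apply Theorem 4.1 with $\epsilon=1/\log T$ and $n=\lceil CH^2T/\epsilon^4\rceil$, so that $\log n\sim\log T$. ∎

**Discussion.** Restricted schemes can be much easier. For a partition into $d$ cells, a bandit learner can keep one confidence ellipsoid per cell (Abbasi-Yadkori et al., 2011) and pull the arm with the highest upper bound. If cell $j$ is used $n_j$ times, its regret is $\sum_j\widetilde O(K\sqrt{n_j})=\widetilde O(K\sqrt{dn})$. Theorem 4.1 carries this leading term over to RL. A bound based on the ambient dimension, or on eluder dimension times entropy, gives $\widetilde O(dK\sqrt T)$.

## 6 CONCLUSION

For every finite-dimensional way of mixing simulators, long horizons add nothing to the leading term of the worst-case regret. Questions about optimal rates, constants and trade-offs can therefore be settled at horizon one, as we did for linear mixture MDPs.

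Several questions remain. We assume realizability and do not address computation. Our upper bounds hold for a fixed initial distribution, but the matching lower bounds use adaptively chosen initial states. Finally, we do not know whether the dimension in the lower-order term can be replaced by a smaller quantity, such as the squared bandit regret per round.

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Adusumilli, K. (2021). Risk and optimal policies in bandit experiments. arXiv preprint.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Aumann, R. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.
- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M. and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
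- Bubeck, S., Dekel, O., Koren, T. and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Goo, T. and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- Gravin, N., Peres, Y. and Sivan, B. (2016). Towards optimal algorithms for prediction with expert advice. *SODA*.
- Huang, J., Zhong, H., Wang, L. and Yang, L. (2024). Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. *AISTATS*.
- Jiang, N. and Agarwal, A. (2018). Open problem: the dependence of sample complexity lower bounds on planning horizon. *COLT*.
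- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Kuang, X. and Wager, S. (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Science*.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*
- Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- Li, Y., Wang, Y., Chen, X. and Zhou, Y. (2021). Tight regret bounds for infinite-armed linear contextual bandits. *AISTATS*.
- Li, Y., Wang, Y. and Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Modi, A., Jiang, N., Tewari, A. and Singh, S. (2020). Sample complexity of reinforcement learning using linearly combined model ensembles. *AISTATS*.
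- Osband, I., Russo, D. and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Wang, R., Du, S., Yang, L. and Kakade, S. (2020). Is long horizon RL more difficult than short horizon RL? *NeurIPS*.
- Wang, Z., Zhou, D., Lui, J. and Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- Zhang, Z., Ji, X. and Du, S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Zhang, Z., Yang, J., Ji, X. and Du, S. (2021). Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*.
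- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- Zhou, D., Gu, Q. and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
- Zhou, R., Zhang, Z., Fazel, M. and Du, S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

## A Proofs from the main text

We prove Theorem 4.1 with $(1+\epsilon)^3$ in place of $1+\epsilon$, assuming $n\ge32H^2T/\epsilon^4$. Replacing $\epsilon$ by $\epsilon/7$ gives the stated form. Section A.1 builds a potential from the bandit problem and shows that it pays for one episode. Section A.2 sums over episodes.

**Notation.** Set
$$\ell=\log(2mn),\quad\kappa=\tfrac18T^{-1/18},\quad\rho=\kappa^4,\quad\eta=\frac\kappa{4m\ell},\quad\beta=C_1m^7\ell,$$
where $C_1$ is a large universal constant. Also set
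$$G=8m^2\ell\sqrt n,\qquad A=G\eta^{-3},\qquad D=\lceil\kappa n\rceil,\qquad M=\Big\lfloor\frac{n-2D}T\Big\rfloor.$$
One episode will correspond to $M$ bandit rounds. Since $M\ge(n/T)(1-2\kappa-3T/n)$,
$$\sqrt M\ge4H/\epsilon^2,\qquad M^{-1/2}\le(1+\epsilon+2\kappa)\sqrt{T/n}.\tag{4}$$
For a measure $q$ and a function $f$ on $\Theta$, $qf$ is their pointwise product and $\langle q,f\rangle$ is the integral of $f$.

### A.1 Key lemmas

For a finitely supported prior $p$, let $B_H(T,p)$ be the supremum, over ensembles and randomized adversaries, of the least Bayesian regret of any learner.

**Lemma A.1 (Duality).** *$\Gamma$ is $(H,T)$-achievable if and only if $B_H(T,p)\le\langle p,\Gamma\rangle$ for every finitely supported prior $p$.*

*Proof.* The forward direction follows by averaging. For the converse, fix an ensemble. It has finitely many deterministic learners, so the randomized learners form a compact simplex. Each pair consisting of a parameter $\theta$ and a deterministic adversary imposes the closed linear constraint that the regret be at most $\Gamma(\theta)$.

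A mixture of finitely many such pairs is a prior together with a randomized adversary. By the hypothesis and von Neumann's minimax theorem, any finite set of these constraints can be satisfied. By compactness, all of them can be. ∎

Fix a finite set $\Theta_0\subseteq\Theta$. From now on, all measures are nonnegative and supported on $\Theta_0$.

A *potential* is a nonnegative, concave, positively homogeneous function of such measures. Every potential is superadditive, and hence nondecreasing. In particular,
$$c\,q\le q'\le c'q\quad\Longrightarrow\quad c\,\psi(q)\le\psi(q')\le c'\psi(q).\tag{5}$$

A *probe* is a function $f(\theta)=\langle v,w(\theta,x)\rangle$ with $x\in\mathcal X$ and $\|v\|_\infty\le\epsilon$. Define
$$\Delta\psi(q,f)=\psi(q)-\tfrac12\psi(q(1+f))-\tfrac12\psi(q(1-f))\ge0.$$
For a prior $q$, this is the expected decrease of $\psi$ at the posterior after observing a random sign with mean $f(\theta^*)$. A *random probe* is a finitely supported random choice of probe whose law may depend on $\theta$.

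**Lemma A.2 (Pricing information).** *Let $\psi_i(q)=2(1+\epsilon)|q|\,B_1(i,q/|q|)$ for $0\le i\le n$, with $\psi_i(0)=0$. Each $\psi_i$ is a potential, and $\psi_i(q)\le G|q|$. For $i<n$, any prior $p$, $\theta\sim p$ and any random probe $f$,*
$$\mathbb E\big[f(\theta)-\langle p,f\rangle-\Delta\psi_i(p,f)\big]\le\psi_{i+1}(p)-\psi_i(p).\tag{6}$$

*Proof.* Proposition 5.2 with $\lambda=m^2$ gives $B_1(i,p)\le2m^2\ell\sqrt n$, which proves the upper bound.

For concavity, write $p=\lambda p'+(1-\lambda)p''$. Take the disjoint union of nearly worst ensembles for $p'$ and $p''$. Given $\theta^*$, the adversary uses the first with probability $\lambda p'(\theta^*)/p(\theta^*)$, and otherwise uses the second. Conditional on this choice, the prior is $p'$ or $p''$. This proves concavity.

By linearity, it suffices to prove (6) for a deterministic choice $\theta\mapsto f_\theta$. Give each of these finitely many probes the price
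$$c_f=\langle p,f\rangle+\Delta\psi_i(p,f)-c_0,$$
where $c_0$ makes the lowest price zero. In the first round, offer one arm for each probe with $c_f\le2\epsilon$. The arm draws a sign $y$ with mean $f(\theta^*)$, by letting base model $k$ draw it with mean $v_k$. It pays
$$\frac{1+y+2\epsilon-c_f}{2(1+\epsilon)}\in[0,1].$$
Since $|f|\le\epsilon$ on $\Theta$, some offered probe maximizes $f(\theta^*)-c_f$ among all the priced probes.

After the learner pulls $f$ and sees $y$, continue with a nearly worst $i$-round ensemble and adversary for the resulting posterior. Up to an arbitrarily small error, $2(1+\epsilon)$ times the total Bayesian regret is at least
$$\mathbb E[f_\theta(\theta)-c_{f_\theta}]-\big(\langle p,f\rangle-c_f\big)+\psi_i(p)-\Delta\psi_i(p,f).$$
This equals $\mathbb E[f_\theta(\theta)-c_{f_\theta}]-c_0+\psi_i(p)$, whichever arm was pulled. Substituting the prices gives (6). ∎

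The zero probe shows that $\psi_{i+1}\ge\psi_i$. We next convert bandit rounds into episodes.

**Lemma A.3 (Averaging in time).** *There are potentials $\Psi_1\ge\dots\ge\Psi_{T+1}$ with $\Psi_1(q)\le\psi_n(q)+C\kappa G|q|$ such that, for $p$, $\theta$ and $f$ as in Lemma A.2,*
$$\mathbb E\big[f(\theta)-\langle p,f\rangle-\Delta\Psi_{t+1}(p,f)\big]\le\frac{\Psi_t(p)-\Psi_{t+1}(p)}M.\tag{7}$$

*Proof.* For $0\le i\le MT$, let $\chi_i=D^{-2}\sum_{j,k=0}^{D-1}\psi_{i+j+k}$. These potentials satisfy (6) and are at most $\psi_n$. At any prior, their second differences satisfy
$$\chi_{i+2}-2\chi_{i+1}+\chi_i=\frac{\psi_{i+2D}-2\psi_{i+D}+\psi_i}{D^2}\ge-\frac G{D^2}.$$
Hence $M(\chi_{i+1}-\chi_i)\le\chi_{i+M}-\chi_i+GM^2/D^2$. So (7) holds for
$$\Psi_t(q)=\chi_{(T+1-t)M}(q)+(T+1-t)\frac{GM^2}{D^2}|q|.$$
Finally, $TM^2/D^2\le1/(\kappa^2T)\le C\kappa$. ∎

Now fix an epoch and use its coordinates. We consider only measures supported in $\mathcal C$, where $|\theta|\le1$, and identify $u\in\mathbb R^m$ with the function $\langle u,\cdot\rangle$. Let $\zeta\sim\mathcal N(0,\eta^2I_{m+m^2})$ and define
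$$\xi(\theta)=\langle\zeta,(\theta,\theta\otimes\theta)\rangle,\qquad\widetilde\Psi_t(q)=\mathbb E\,\Psi_t(qe^\xi).$$
This is again a potential. On the unit ball, $\|\xi\|_\infty\le\sqrt2|\zeta|$. Gaussian concentration therefore gives $\Pr(\|\xi\|_\infty>\kappa)\le e^{-\ell}\le\kappa$ and $\mathbb Ee^{3|\zeta|}\le1+C\kappa$. By (5),
$$|\widetilde\Psi_t(q)-\Psi_t(q)|\le C\kappa G|q|.\tag{8}$$

**Lemma A.4 (Smoothing).** *Fix $t\le T$ and write $\widetilde\Psi=\widetilde\Psi_{t+1}$. For each $q$ with $|q|\le2$, there are a linear form $\mathcal L_q$ and a positive semidefinite quadratic form $Q_q$ on $\mathbb R^m$ such that the following hold.*

*(i) For $|u|\le1/2$,*
$$\big|\widetilde\Psi(q(1+u))-\widetilde\Psi(q)-\mathcal L_q(u)+\tfrac12Q_q(u)\big|\le CA|u|^3.$$

*(ii) If $p$ is a prior and $(1-2\rho)p\le q\le(1+2\rho)p$, then $|Q_q(u)-Q_p(u)|\le CA\rho|u|^2$.*

*(iii) Let $p$ be a prior with mean $\bar\theta$, let $\theta\sim p$, and let $f$ be a random probe that is linear in these coordinates. Then*
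$$\mathbb E\langle f,\theta-\bar\theta\rangle\le\mathbb E\,\Delta\widetilde\Psi(p,f)+e^{2\kappa}\frac{\widetilde\Psi_t(p)-\widetilde\Psi_{t+1}(p)}M+C\kappa\,\mathbb E|f|.$$

*Proof.* Define
$$\varphi_q(z)=\Psi_{t+1}\big(qe^{\langle z,(\theta,\theta\otimes\theta)\rangle}\big),\qquad\Phi_q(z)=\mathbb E\varphi_q(z+\zeta).$$
We have $0\le\varphi_q(z)\le CGe^{\sqrt2|z|}$. The $j$th derivative of $\Phi_q$ along a unit vector $e$ is
$$\eta^{-j}\,\mathbb E\big[\varphi_q(z+\zeta)\,\mathrm{He}_j(\langle e,\zeta\rangle/\eta)\big],$$
where $\mathrm{He}_j$ is the Hermite polynomial. By Cauchy–Schwarz and polarization, the $j$th derivative has norm at most $CG\eta^{-j}$ for $j\le3$ and $|z|\le1$.

On the unit ball, $\log(1+\langle u,\theta\rangle)=\langle u,\theta\rangle-\frac12\langle u,\theta\rangle^2+O(|u|^3)$. So (5) gives
$$\widetilde\Psi(q(1+u))=\Phi_q\big(u,-\tfrac12u\otimes u\big)+O(G|u|^3).$$
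Taylor's theorem proves (i), with $\mathcal L_q(u)=\nabla\Phi_q(0)\cdot(u,0)$ and
$$Q_q(u)=\nabla\Phi_q(0)\cdot(0,u\otimes u)-\nabla^2\Phi_q(0)[(u,0),(u,0)].$$
Concavity of $u\mapsto\widetilde\Psi(q(1+u))$ implies $Q_q\ge0$.

For (ii), (5) gives $|\varphi_q-\varphi_p|\le2\rho\varphi_p$. Apply the same derivative formula to $\varphi_q-\varphi_p$.

For (iii), first fix $\xi$ with $\|\xi\|_\infty\le\kappa$. Let $q=pe^\xi$, and let $\hat q=q/|q|$ have mean $\hat\theta$. Then $\hat q\ge e^{-2\kappa}p$. Apply (7) at $\hat q$ to the probe that equals $f$ with probability $e^{-2\kappa}p(\theta)/\hat q(\theta)$ and is zero otherwise. Multiplying by $e^{2\kappa}|q|$ gives, with $\theta\sim p$,
$$|q|\,\mathbb E\langle f,\theta-\hat\theta\rangle\le\mathbb E\,\Delta\Psi_{t+1}(q,f)+e^{2\kappa}\frac{\Psi_t(q)-\Psi_{t+1}(q)}M.$$
Both $\big||q|-1\big|$ and $|\hat\theta-\bar\theta|$ are at most $C\kappa$. So the left side is within $C\kappa\,\mathbb E|f|$ of $\mathbb E\langle f,\theta-\bar\theta\rangle$.

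The remaining values of $\xi$ have probability at most $\kappa$. For them, the right side is nonnegative and $\mathbb E\langle f,\theta-\bar\theta\rangle\le2\mathbb E|f|$. Averaging over $\xi$ proves (iii). ∎

The next lemma is the central step. For a policy $\pi$, let
$$\omega(\pi)=\mathbb E_0^\pi\sum_{h\le N}b_h,$$
where $\mathbb E_0^\pi$ is expectation in the reference model from the current initial state.

**Lemma A.5 (One episode).** *Let $p$ be a prior supported in $\mathcal C$. Draw $\theta$ and $\theta^*$ independently from $p$, and play $\pi_\theta$ for one episode in $P_{\theta^*}$. Let $p^+$ be the resulting posterior of $\theta^*$, and let $\omega=\mathbb E\,\omega(\pi_\theta)$. The expected regret of the episode is at most*
$$\frac{(1+\epsilon)e^{2\kappa}}{2\sqrt M}\Big(\widetilde\Psi_t(p)-\mathbb E\widetilde\Psi_{t+1}(p^+)\Big)+C\kappa\sqrt\omega+C\Big(\frac{A\rho}{\sqrt M}+\frac m{\rho^2}\Big)\omega.$$

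*Proof.* **Step 1: linearize the value.** Fix a deterministic policy $\pi$ and a parameter $\vartheta\in\mathcal C$. By (2), the likelihood ratio of the first $h$ steps is $L_h(\vartheta)=\prod_{j\le h}(1+\langle u_j,\vartheta\rangle)$.

If $h\le N$, then $Z_{h-1}\le\rho^2$, so $|\log L_{h-1}|\le\rho+\rho^2$. Thus
$$|L_{h-1}(\vartheta)-1|\le2\rho\quad\text{at every active step.}\tag{9}$$
Martingale orthogonality gives $\mathbb E_0^\pi Z_N=3\omega(\pi)$. Also $L_N\le4m$. By Markov's inequality,
$$P_\vartheta^\pi(N<H)\le12m\,\omega(\pi)/\rho^2.\tag{10}$$

Let $X_h\in[0,1]$ be the expected total return in the reference model given the first $h$ outcomes. Put $y_h=X_h-X_{h-1}$ and $\sigma_h^2=\mathbb E_hy_h^2$. A random variable in $[0,1]$ has variance at most $1/4$, so
$$\mathbb E_0^\pi\sum_h\sigma_h^2\le\tfrac14.\tag{11}$$
Define $g_h=\mathbb E_h[u_hy_h\mathbf 1\{|u_h|\le\rho\}]$. Then
$$|g_h|\le\min\{\rho,\sigma_h\sqrt{b_h}\},\qquad|g_h-\mathbb E_h[u_hy_h]|\le b_h/\rho.$$
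By (11) and Cauchy–Schwarz, $\mathbb E_0^\pi\sum_{h\le N}|g_h|\le\frac12\sqrt{\omega(\pi)}$.

Under $P_\vartheta$, the increment $y_h$ has conditional mean $\langle\vartheta,\mathbb E_h[u_hy_h]\rangle$. Hence
$$\mathbb E_\vartheta^\pi X_N-J_0(\pi)=\mathbb E_0^\pi\sum_{h\le N}L_{h-1}(\vartheta)\langle\vartheta,\mathbb E_h[u_hy_h]\rangle.$$
Also, $X_N$ equals the return when $N=H$. With (9) and (10), this gives
$$\Big|J_\vartheta(\pi)-J_0(\pi)-\Big\langle\vartheta,\mathbb E_0^\pi\sum_{h\le N}g_h\Big\rangle\Big|\le\rho\sqrt{\omega(\pi)}+\frac{Cm\,\omega(\pi)}{\rho^2}.\tag{12}$$

From now on, $\mathbb E_0$ averages over $\theta\sim p$ and a trajectory of $\pi_\theta$ in the reference model. Since $\theta$ and $\theta^*$ have the same law, the regret equals $\mathbb E[J_\theta(\pi_\theta)-J_{\theta^*}(\pi_\theta)]$. Applying (12) to both terms,
$$\text{regret}\le\mathbb E_0\sum_{h\le N}\langle g_h,\theta-\bar\theta\rangle+2\rho\sqrt\omega+Cm\omega/\rho^2.\tag{13}$$

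**Step 2: turn the steps into one random probe.** Let $y_h'=y_h\mathbf 1\{|u_h|\le\rho\}$, with value zero on outcomes that are impossible under $P_0$. It takes values in $[-X_{h-1},1-X_{h-1}]$, an interval of length one. By (2), for every $\vartheta\in\Theta$,
$$\langle g_h,\vartheta\rangle=\sum_kw_k(\vartheta,\phi(s_h,a_h))\,v_k,\qquad v_k=\mathbb E_{P^k}y_h'-\mathbb E_hy_h'\in[-1,1].$$
Set
$$\lambda_h=\frac{4\sigma_h^2+\epsilon/H}{1+\epsilon},\qquad f_h=\frac{2g_h}{\lambda_h\sqrt M}.$$
By (4), $2/(\lambda_h\sqrt M)\le\epsilon$. So $f_h$ is a linear probe, and $|f_h|\le\rho$.

Given $\theta$, define a random probe $f$ as follows. For each partial history ending at an active pair $(s_h,a_h)$, choose its probe $f_h$ with probability $\lambda_h$ times the probability of that history under $P_0$ and $\pi_\theta$. By (11), these probabilities sum to at most one. Otherwise choose $f=0$. Then
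$$\mathbb E_0\sum_{h\le N}\langle g_h,\theta-\bar\theta\rangle=\frac{\sqrt M}2\,\mathbb E\langle f,\theta-\bar\theta\rangle,\qquad\mathbb E|f|\le\sqrt{\frac\omega M},\qquad\mathbb E|f|^2\le\frac{2\omega}M.\tag{14}$$

The function $\sqrt{Q_p}$ is a seminorm. Cauchy–Schwarz therefore gives $Q_p(g_h)\le\sigma_h^2\,\mathbb E_h[Q_p(u_h)\mathbf 1\{|u_h|\le\rho\}]$. It follows that
$$\mathbb EQ_p(f)\le\frac{1+\epsilon}M\,\mathcal I,\qquad\text{where }\ \mathcal I=\mathbb E_0\sum_{h\le N}Q_p(u_h)\mathbf 1\{|u_h|\le\rho\}.\tag{15}$$

**Step 3: the episode pays for the probe.** Write $\widetilde\Psi=\widetilde\Psi_{t+1}$ and $\delta=\widetilde\Psi(p)-\mathbb E\widetilde\Psi(p^+)$. By Bayes' rule and homogeneity, $\mathbb E\widetilde\Psi(p^+)=\mathbb E_0\widetilde\Psi(pL_H)$. Thus
$$\delta=\mathbb E_0\sum_{h=1}^H\Big(\widetilde\Psi(q_h)-\mathbb E_h\widetilde\Psi(q_h(1+u_h))\Big),\qquad q_h=pL_{h-1}.$$
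Every summand is nonnegative by concavity. At an active step, because $\mathbb E_hu_h=0$, the summand equals
$$\mathbb E_h\big[\widetilde\Psi(q_h)+\mathcal L_{q_h}(u_h)-\widetilde\Psi(q_h(1+u_h))\big].$$
The integrand is nonnegative for every outcome, again by concavity. When $|u_h|\le\rho$, it is at least $\frac12Q_p(u_h)-CA\rho|u_h|^2$, by (9) and parts (i) and (ii) of Lemma A.4. Therefore $\frac12\mathcal I\le\delta+CA\rho\omega$.

Lemma A.4(i), together with (14) and (15), now gives
$$\mathbb E\,\Delta\widetilde\Psi(p,f)\le\tfrac12\mathbb EQ_p(f)+CA\rho\,\mathbb E|f|^2\le\frac{(1+\epsilon)\delta+CA\rho\omega}M.$$
Insert this into Lemma A.4(iii), and then use (13) and (14). The result follows because $\rho\le\kappa$, and because $\delta$ and $\widetilde\Psi_t(p)-\widetilde\Psi_{t+1}(p)$ are both nonnegative. ∎

It remains to control the version space. Call an episode *good* if, at its start, $\theta^*\in\mathcal C$ and the algorithm has not given up.

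**Lemma A.6 (Localization).** *Algorith 1 has at most $Cm\ell$ epochs. With probability at least $1-5/T$, every episode is good. If $\pi_t$ is the policy played in episode $t$, then*
$$\Omega:=\mathbb E\sum_{t\text{ good}}\omega(\pi_t)\le Cm^8\ell^2.$$

*Proof.* **Number of epochs.** At the end of an epoch, $F$ has an eigenvalue of at least $\beta/m$. The cut therefore lies in a slab of width at most $m^{-2}$, normal to the corresponding eigenvector.

The width of $\mathcal C$ in that direction is at least $2/m$. Form the two cones from any cross-section to the extreme points in that direction. Comparing volumes shows that the section has area at most $m^2\operatorname{vol}(\mathcal C)/2$. Each cut thus at least halves the volume, and line 4 allows at most $2+m\log_2(2HT)\le Cm\ell$ epochs.

**Validity.** One episode adds at most $\rho^2+m^2\le\beta$ to $\operatorname{tr}F$, so $\operatorname{tr}F\le2\beta$ at all times. Suppose the data come from $P_\vartheta$, with $\vartheta\in\mathcal C$ at the start of an epoch. By (2), $S-F\vartheta$ is a martingale during the epoch. Its increments have length at most $2m$, and their conditional second moments sum to at most $2(1+m)\beta$.

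We use the vector Bernstein inequality (Pinelis, 1994). If a Euclidean martingale starts at zero, has increments of length at most $R$, and has conditional second moments summing to at most $V$, then its length ever reaches $x$ with probability at most
$$2\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).$$
For $x=\beta/(2m^3)$ and large $C_1$, this is at most $n^{-2}$. There are at most $T$ epochs. So, under $P_\vartheta$, the parameter $\vartheta$ is ever removed with probability at most $T/n^2\le1/T$. This holds for every $\vartheta\in\mathcal C_0$, however the initial states and actions are chosen.

**Giving up.** Fix $\theta^*$ and the adversary's rule for that parameter. Let
$$\mathcal C^*=\theta^*+\frac{\mathcal C_0-\theta^*}{2HT}.$$
For $\vartheta\in\mathcal C^*$, we have $P_\vartheta\ge(1-\frac1{2HT})P_{\theta^*}$ at every step. With the same learner and the same rule for initial states, the law of the whole interaction under $\theta^*$ is therefore at most twice its law under $\vartheta$.

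Under $P_{\theta^*}$, each such $\vartheta$ is thus removed with probability at most $2/T$. Giving up requires the removal of more than half the volume of $\mathcal C^*$. By Fubini's theorem and Markov's inequality, this has probability at most $4/T$.

**Total uncertainty.** In a good episode, (9) shows that the expected increase of $\operatorname{tr}F$ is at least $\omega(\pi_t)/2$. The total increase over all epochs is at most $2\beta\cdot Cm\ell$. ∎

### A.2 Proof of Theorem 4.1

Fix an ensemble, an adversary and a prior $p$ with finite support $\Theta_0$, and run Algorithm 1. By Lemma A.6, episodes that are not good contribute at most $5$ to the regret.

Let $q_t$ be the posterior after the initial state of episode $t$ is observed, restricted to the current $\mathcal C$ without renormalization. Set $q_t=0$ after giving up. Then $|q_t|$ is the conditional probability that the episode is good. Given that it is good, $\theta^*$ and the sampled parameter are independent with law $q_t/|q_t|$.

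Apply Lemma A.5 to this law and multiply by $|q_t|$. By homogeneity, the potential difference becomes
$$\widetilde\Psi_t(q_t)-\mathbb E\widetilde\Psi_{t+1}(q_t^+),$$
where $q_t^+$ is the posterior after the episode, restricted to the same $\mathcal C$.

Three operations separate $q_t^+$ from $q_{t+1}$:

1. Mass may be removed. This cannot increase the potential.
2. A new epoch may change the smoothing. By (8), this increases the potential by at most $C\kappa G$.
3. The next initial state is observed. The restricted posterior is a martingale under this observation, so the expected potential cannot increase.

The potential differences therefore telescope, up to an error of $Cm\ell\kappa G$. By concavity, (8) and Lemma A.3, the expected initial potential is at most $\psi_n(p)+C\kappa G$. The final potential is nonnegative. Using Cauchy–Schwarz on the terms $\sqrt\omega$, the Bayesian regret is at most
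$$\frac{(1+\epsilon)e^{2\kappa}}{2\sqrt M}\big(\psi_n(p)+Cm\ell\kappa G\big)+C\kappa\sqrt{T\Omega}+C\Big(\frac{A\rho}{\sqrt M}+\frac m{\rho^2}\Big)\Omega+5.$$

Our parameters satisfy
$$\frac G{\sqrt M}\le Cm^2\ell\sqrt T,\qquad A\rho=64m^3\ell^3\kappa G,\qquad\kappa\sqrt T\le T^{4/9},\qquad\rho^{-2}\le CT^{4/9}.$$
Moreover, $\Omega\le Cm^8\ell^2$ and $\psi_n(p)=2(1+\epsilon)B_1(n,p)\le G$. Combining these with (4) gives
$$B_H(T,p)\le(1+\epsilon)^3\sqrt{T/n}\;B_1(n,p)+Cm^{13}\ell^6T^{4/9}.$$

This holds for every finitely supported prior. If $\Gamma$ is $(1,n)$-achievable, then $B_1(n,p)\le\langle p,\Gamma\rangle$ by Lemma A.1. A second application of that lemma proves the theorem. ∎

## B The implication of Theorem 4.1 for nonlinear mixing rules

Modi et al. (2020) ask about richer classes of convex combinations. Let $\mathcal G$ be any class of maps $g:\mathcal X\to\Delta_{K-1}$. Define ensembles and achievability as before, using $g(\phi(s,a))$ as the weights.

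**Proposition B.1.** *Suppose there are a scheme of dimension $m$ on $\mathcal X$ and a map $g\mapsto\theta(g)$ onto $\Theta$ such that*
$$\sup_{g,x}\|g(x)-w(\theta(g),x)\|_1\le n^{-2}.$$
*Then Theorem 4.1 holds for $\mathcal G$ with these values of $m$ and $n$.*

*Proof.* Fix a learner and a rule for choosing initial states, and consider $t$ episodes of horizon $h$. Replacing $g$ by $\theta(g)$ changes the law of the interaction by at most $ht/n^2$ in total variation. It changes each optimal value by at most $h/n^2$. So it changes the regret by at most $3ht^2/n^2$, which is at most $3$ for both $(h,t)=(1,n)$ and $(h,t)=(H,T)$.

If $\Gamma$ is $(1,n)$-achievable for $\mathcal G$, then $\theta\mapsto3+\inf\{\Gamma(g):\theta(g)=\theta\}$ is therefore $(1,n)$-achievable for the scheme. Apply Theorem 4.1 and transfer the result back. ∎

Suppose, for example, that the inputs lie in a compact box in $\mathbb R^d$, the weights lie in a compact set, and $g$ is jointly real-analytic in a neighborhood of both. This covers softmax gates, and networks with analytic activations and a softmax output.

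Such functions have uniform polynomial approximations in $x$ of degree $O(\log n)$, with error any fixed inverse power of $n$. Adjusting their coordinates to sum to one and mixing slightly with the uniform distribution makes these approximations valid weights. Their coefficients form a scheme with $m=O(\log^dn)$, where the constant depends on the class. The additive term in Theorem 4.1 is then $o(\sqrt T)$, so the equivalence in Corollary 4.2 holds for every such class.
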